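# Subspace Clustering Without Subspace Recovery: Sharp Limits for Fusing Weak Gaussian Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-modal subspace clustering is motivated by the expectation that many low-quality sensors can together identify the clusters. We determine when they can in the following model. There are $n$ objects in a fixed number $P$ of clusters. Modality $t$ observes them in Gaussian noise, on unknown uniformly random $d_t$-dimensional subspaces, in ambient dimension proportional to $n$. The modalities are independent given the clusters, and $\sum_t d_t^2\le n\log^2 n$. Each has a normalized strength $\kappa_t$ bounded away from $0$ and from the spectral threshold $1$, with $\kappa_t<1$. No subspace can then be estimated, even from labeled data. Nevertheless, exact clustering has a sharp threshold at
$$\sum_t \frac{d_t^2\kappa_t^2}{1-\kappa_t}=\frac8P\,n\log n .$$
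Above it, a polynomial-time method that knows the model parameters succeeds. Below it, every method fails. We also show that, to leading order, the data carry the same information about the clusters as an explicit Gaussian model of pairwise and higher-order affinities. For two clusters this gives the limiting mutual information and the sharp threshold for beating a random guess.

## I. Introduction

A Union of Subspaces (UoS) describes data in which each class occupies its own low-dimensional subspace. The classes are commonly found by representing each point through the others [2]. Ghanem, Panahi, Krim and Kerekes [1] extended this approach to several sensors that share a partition of the objects but have different subspaces and dimensions. They proved a sufficient condition for subspace detection from noiseless data. They also argued, without proof, that joint processing of $T$ low-quality modalities gains a factor of $T$. This leaves open how poor the modalities may be, and what each one contributes.

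For one modality, sufficient conditions for noisy subspace clustering were obtained in [3]–[5]. They need correlations within a subspace to stand out from the noise, which does not happen in the regime studied here. Information-theoretic limits have been studied for a model of sampled similarity measurements [6] and for clustering lines [7]. Exact asymptotics are known for Gaussian mixtures with different means [8], for fixed-rank matrix estimation [9], and for two modalities with correlated spikes [10]. In our problem all class means vanish, and the leading-order formulas of matrix estimation assign no information to any single modality.

The objective of this work is to find the exact limits for random subspaces in Gaussian noise, when every modality lies below the spectral threshold of [11]. We obtain a Gaussian equivalence theorem, the weak recovery threshold for two clusters, and the exact recovery threshold for any fixed number of clusters. The results cover both many low-dimensional modalities and a single modality of dimension about $\sqrt n$. We know of no earlier sharp threshold in this regime, even for $T=1$.

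The main new tool is an identity for the small overlap between two posterior samples of the subspaces. It holds for growing dimension and arbitrary side information about the labels. Its closest predecessor is the rank-one overlap calculation of El Alaoui and Jordan [12]. We also use a second-moment bound as in [13], the interpolation argument of [15], the semidefinite method of [18], leave-one-out refinement as in [19], and Marton's idea of proving converses through transportation inequalities [20].

The remainder of the paper proceeds in three parts. Section II gives the model, the algorithm and the theorems. Section III treats identical sensors, and Section IV concludes. The proofs are in the appendices.

## II. Information Limits of Subspace-Based Fusion

### A. Problem Formulation

Objects $k=1,\dots,n$ have independent uniform labels $\sigma_k\in[P]$, where $P\ge2$ is fixed. Put $\nu=n/P$. Modality $t\in[T]$ records the matrix $X(t)$ with columns
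$$x_k(t)=\sqrt{\theta_t}\,U_{\sigma_k}(t)\,a_k(t)+z_k(t)\in\mathbb R^{m_t}.\tag{1}$$
Each $U_i(t)$ is a uniformly random $m_t\times d_t$ matrix with orthonormal columns. The vectors $a_k(t)$ and $z_k(t)$ are standard Gaussian. All these variables are independent, and only $X=(X(t))_t$ is observed. Define
$$\kappa_t=\frac{\theta_t^2\nu}{m_t},\qquad D=\sum_t d_t^2,\qquad V=\frac1\nu\sum_t\frac{d_t^2\kappa_t^2}{1-\kappa_t}.$$
The parameters $T,d_t,m_t,\theta_t$ may depend on $n$. Throughout, we assume that for a fixed $\delta>0$,
$$\delta\le m_t/n\le 1/\delta,\qquad \delta\le\kappa_t\le1-\delta,\qquad D\le n\log^2n.\tag{2}$$
Both thresholds lie inside the range allowed for $D$.

Under (2), any $d_t$-dimensional estimate of a subspace is asymptotically orthogonal to it, even if the labels are given. This is Lemma 1 in Appendix A.

### B. Fusion by Self-Representation

The method takes $P$, $d_t$ and $\theta_t$ as inputs. Set
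$$w_t=\frac{\theta_td_t}{m_t},\qquad b=\sum_tw_t^2,\qquad \zeta_t=(1+\theta_t)\Big(\frac1{\theta_t}+\frac{\nu}{m_t}\Big).$$
Define an affinity matrix by $K_{kk}=b$ and
$$K_{kl}=\sum_t\frac{d_t}{m_t^2}\Big(\langle x_k(t),x_l(t)\rangle^2-\frac{(m_t+\theta_td_t)^2}{m_t}\Big),\qquad k\ne l .$$
For a tentative cluster $C_i$, let $X_{C_i}(t)$ consist of its columns, and put
$$G_i(t)=\frac{1+\theta_t}{\theta_t}\Big(\zeta_tI-\frac{X_{C_i}(t)X_{C_i}(t)^\top}{m_t}\Big)^{-1},\qquad H_i(t)=G_i(t)-\frac{\operatorname{tr}G_i(t)}{m_t}I.\tag{3}$$

**Algorithm 1.** For each $k=1,\dots,n$:

1. Delete object $k$. Maximize $\langle K-\frac b2\mathbf 1\mathbf 1^\top,Z\rangle$, to additive accuracy $1$, over positive semidefinite $Z$ with nonnegative entries and unit diagonal.
2. Choose $P$ rows of the solution as centers, minimizing the total $\ell_1$ distance from each row to its nearest center. Let $C_1,\dots,C_P$ be the resulting clusters. Number them to agree best with those found for $k=1$.
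3. Output $\hat\sigma_k=\arg\max_i\sum_t w_t\,x_k(t)^\top H_i(t)x_k(t)$.

When $G_i$ is positive definite, $x^\top G_ix$ is a constant multiple of
$$\max_v\ \big\{\|x-X_{C_i}v\|^2-\zeta m\|v\|^2\big\}.$$
The final step therefore uses a self-representation cost with a negative ridge penalty.

### C. Theoretical Discussion

We write $\mathsf I$ for mutual information in nats.

**Definition 1.** An estimator achieves *exact recovery* if it equals $\sigma$, up to a permutation of $[P]$, with probability tending to one.

**Definition 2.** For $P=2$, write the labels as $\pm1$. An estimator $\hat\sigma\in\{\pm1\}^n$ achieves *weak recovery* if $\liminf\mathbb E\langle\hat\sigma,\sigma\rangle^2/n^2>0$.

**Definition 3.** The *Gaussian affinity model* $Y$ records, for every $2\le p\le\log n$ and every $(k_1,\dots,k_p)\in[n]^p$, the number
$$\sqrt{\gamma_p/\nu^{p}}\;\mathbf 1\{\sigma_{k_1}=\dots=\sigma_{k_p}\},\qquad \gamma_p=\frac1{2p}\sum_td_t^2\kappa_t^p,$$
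plus independent standard Gaussian noise.

**Theorem 1.** *Assume (1)–(2). For every observation $\mathcal Y$ that is independent of $(X,Y)$ given $\sigma$,*
$$\mathsf I(\sigma;X,\mathcal Y)=\mathsf I(\sigma;Y,\mathcal Y)+o(D).$$

Thus heterogeneous modalities enter only through the sums $\gamma_p$. Variational formulas for Gaussian tensor models are known [16], [17]. We evaluate the two-cluster case directly. Let $\beta_t=\kappa_t/(2-\kappa_t)$, let $g$ be standard normal, and put
$$\xi_n(q)=-\frac1n\sum_td_t^2\log(1-\beta_t^2q^2),\qquad \psi(r)=\mathbb E\log\cosh(r+\sqrt r\,g)-\frac r2,$$
$$\Phi(\xi)=\max_{0\le q\le1}\Big\{\psi(\xi'(q))-\tfrac12\big(q\xi'(q)-\xi(q)\big)\Big\}.$$

**Theorem 2.** *Assume (1)–(2), $P=2$ and $D\asymp n$. Then*
$$\frac1n\mathsf I(\sigma;X)=\frac{\xi_n(1)}2-\Phi(\xi_n)+o(1).$$
*If $\liminf\Phi(\xi_n)>0$, weak recovery is possible. If $\Phi((1+\varepsilon)\xi_n)\to0$ for some fixed $\varepsilon>0$, every estimator has $\mathbb E\langle\hat\sigma,\sigma\rangle^2/n^2\to0$.*

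The function $\alpha\mapsto\Phi(\alpha\xi)$ is zero up to a critical value and positive beyond it, so the threshold is sharp.

**Theorem 3.** *Assume (1)–(2), and fix $\varepsilon\in(0,1)$.*

*(a) If $V\ge(8+\varepsilon)\log n$, Algorithm 1 achieves exact recovery in polynomial time.*

*(b) If $V\le(8-\varepsilon)\log n$, every estimator recovers the partition with probability tending to zero.*

The value of a modality for exact recovery is therefore $d_t^2\kappa_t^2/(1-\kappa_t)$, and these values add. Since $V=\frac2\nu\sum_{p\ge2}p\gamma_p$, pairwise affinities account for a fraction $1-\kappa_t$ of this value. The rest comes from relations among three or more objects.

## III. Multi-Modal Sensing with Identical Sensors

Suppose that all modalities share the same $d$ and the same fixed $\kappa$. Exact recovery then has its threshold at
$$Td^2=\frac{8(1-\kappa)}{P\kappa^2}\,n\log n .$$
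For $P=2$, weak recovery has its threshold at $Td^2=\alpha_cn$, where
$$\alpha_c=\inf\{\alpha:\Phi(-\alpha\log(1-\beta^2q^2))>0\}.$$
Appendix C shows that
$$\frac{(1-\beta^2)^2}{2\beta^2}\le\alpha_c\le\min\Big\{\frac1{2\beta^2},\ \frac{2\log2}{-\log(1-\beta^2)}\Big\}.\tag{4}$$
In particular, $\alpha_c\sim2/\kappa^2$ as $\kappa\to0$, and $\alpha_c\to0$ as $\kappa\to1$.

Both thresholds depend on $T$ and $d$ only through $Td^2$. This is an exact form of the factor $T$ anticipated in [1]. By (10) below, one modality carries $O(d^2)$ nats about the labels. When $d=o(\sqrt n)$, each sensor alone therefore gives vanishing information per object, although enough of them determine every label.

## IV. Conclusion

For independent Gaussian modalities with random subspaces satisfying (2), clusters can be recovered exactly when none of their subspaces can be estimated. We found the sharp threshold for this and an efficient method attaining it. For two clusters we also found the weak recovery threshold, without a claim of efficiency. The results do not cover sparse gross errors or modalities with $\kappa_t\ge1$, and they make no optimality claim for the program of [1].

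## Appendix A: Two Overlap Lemmas

A random quantity is $o(f)$ *with overwhelming probability* (w.o.p.) if, for each $\varepsilon>0$, its absolute value exceeds $\varepsilon f$ with probability at most $e^{-c(\varepsilon)n}$ for large $n$. The exceptional events are negligible in expectations of variables with polynomially bounded second moments. All estimates are uniform in $t$. Matrix norms without a subscript are operator norms. We use standard concentration bounds for Gaussian and orthogonal matrices, and the Marchenko–Pastur law [22].

Superscripts $1,2,3$ denote *replicas*, meaning independent samples from the posterior. By Bayes' rule, any one replica may be treated as the truth. The I-MMSE identity [14] states that, for independent standard Gaussian $Z$,
$$\partial_\theta\,\mathsf I(W;\sqrt\theta W+Z\mid\mathcal Y)=\tfrac12\big(\mathbb E\|W\|_F^2-\mathbb E\langle W^1,W^2\rangle\big).\tag{5}$$

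Fix a modality and drop $t$. In this appendix $\theta$ may be any number in $[0,\theta_t]$, and $\kappa=\theta^2\nu/m$. Let $E_i$ be the diagonal indicator matrix of cluster $i$. Let $A_i\in\mathbb R^{n\times d}$ have rows $a_k^\top$ on that cluster and zero rows elsewhere. Then
$$X=S+Z,\qquad S=\sqrt\theta\sum_iU_iA_i^\top .$$
*Side information* $\mathcal Y$ is any variable independent of $(U,a,Z)$ given $\sigma$. About the labels we use only that all cluster sizes are $\nu+o(n)$ w.o.p.

**Lemma 1.** *Let $W\in\mathbb R^{m\times d}$ and $W'\in\mathbb R^{n\times d}$ have norm at most one, and let $E$ be a diagonal $0/1$ matrix. Suppose that they are functions of $(X,\sigma,\mathcal Y)$. Then w.o.p., with bounds independent of these functions,*
$$\|U_i^\top W\|=o(1),\qquad\|A_i^\top W'\|=o(\sqrt n),\qquad\|A_i^\top EA_i-\operatorname{tr}(EE_i)I\|=o(n).$$

*Proof.* The unit sphere of $\mathbb R^d$ has a $1/4$-net of size $9^d=e^{o(n)}$. It therefore suffices to test each matrix on fixed unit vectors. By the invariance $(U_i,A_i)\mapsto(U_iO,A_iO)$, we need only consider the first columns $u$ of $U_i$ and $a$ of $A_i$.

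Reveal $\sigma$ and all other columns of all the $U_j,A_j$, and subtract their contribution. What remains is $\sqrt\theta ua^\top+Z$. Here $u$ is uniform on a sphere in dimension $m'=m-d+1$, and $a$ has $n_i$ standard normal entries. We may assume $\theta^2n_i/m'\le1-\delta/3$.

Let $L$ be the likelihood ratio of this rank-one model to pure noise. Under the model, $\mathbb P(L<\lambda)\le\lambda$. So any event $\mathcal B$ concerning two replicas $(u,a),(u',a')$ satisfies
$$\mathbb P(\mathcal B)\le\lambda+\lambda^{-1}\,\mathbb E_0\big[e^{\theta\langle u,u'\rangle\langle a,a'\rangle};\mathcal B\big],$$
where $\mathbb E_0$ refers to two independent samples from the prior.

We may restrict to $\|a'\|^2\le(1+\eta)n_i$, whose complement is exponentially unlikely. Integrating over $u$ and then $a$ gives, for small fixed $\eta$,
$$\mathbb E_0\big[e^{(1+\eta)\theta\langle u,u'\rangle\langle a,a'\rangle}\,\big|\,a'\big]\le\big(1-(1+\eta)^3\theta^2n_i/m'\big)^{-1/2}\le C.$$
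Apply Hölder's inequality and optimize $\lambda$. This shows that an event that is exponentially unlikely under the product prior is also exponentially unlikely for two replicas.

For fixed $\tau$, let $\varphi$ be one of the vectors
$$u,\qquad \frac{a\,\mathbf 1\{\|a\|^2\le2n\}}{\sqrt{2n}},\qquad \Big(\frac{a_k^2\wedge\tau-\mathbb E(a_k^2\wedge\tau)}{\tau\sqrt n}\Big)_k .$$
Each has norm at most one. Also $\langle\varphi,\varphi'\rangle=o(1)$ w.o.p. under the product prior, and hence for replicas. For any estimator $v$ with $\|v\|\le1$, condition $\varphi^{\otimes2r}$ on the observations and apply Cauchy–Schwarz:
$$\mathbb E\langle\varphi,v\rangle^{2r}\le\big(\mathbb E\langle\varphi,\varphi'\rangle^{2r}\big)^{1/2}\le\big((\varepsilon^2/2)^{2r}+e^{-cn}\big)^{1/2}.$$
Take $r=\lfloor c'n\rfloor$, with $c'$ so small that the first term dominates. Markov's inequality gives $\mathbb P(|\langle\varphi,v\rangle|>\varepsilon)\le2^{1-r}$.

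This proves the first two claims. For the third, take $v=(E_{kk})_k/\sqrt n$. The truncation is harmless, because for large $\tau$ the sum $\sum_k(a_k^2-\tau)_+$ has mean at most $\varepsilon n/2$ and exceeds $\varepsilon n$ with exponentially small probability. ∎

For replicas given $(X,\mathcal Y)$, define
$$M^{1\ell}_{ij}=U_i^{1\top}U_j^\ell,\qquad Q^{1\ell}_{ij}=A_i^{1\top}A_j^\ell,\qquad R_{ij}=\min\{1,\operatorname{tr}(E_i^1E_j^2)/\nu\}.$$
The cap at $1$ changes $R_{ij}$ by $o(1)$ w.o.p.

**Lemma 2.** *Uniformly in $\theta\in[0,\theta_t]$ and in the side information,*
$$m\,\mathbb E\|M^{12}_{ij}\|_F^2=d^2\,\mathbb E\frac1{1-\kappa R_{ij}}+o(d^2),$$
$$\mathbb E\langle M^{12}_{ij},Q^{12}_{ij}\rangle=\frac{\theta\nu d^2}m\,\mathbb E\frac{R_{ij}}{1-\kappa R_{ij}}+o(d^2).$$

*Proof.* Write $M,Q,R$ for $M_{ij}^{12},Q^{12}_{ij},R_{ij}$, and put
$$\Gamma=d^2+\sum_{i',j'}\mathbb E\big(m\|M^{12}_{i'j'}\|_F^2+\|Q^{12}_{i'j'}\|_F^2/n\big).$$
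Let $f$ be a bounded function of $(\sigma^1,\sigma^2)$. Treat replica $1$ as the truth, so that $X=S^1+Z$. When $X$ moves in a direction $W$, the posterior mean of a function $F$ of replica $2$ has derivative equal to the posterior mean of $F\langle S^2-S^3,W\rangle$.

*Varying the coefficients.* Put $B=E_i^1A_j^2$, so that $Q=A_i^{1\top}B$. Outside an exponentially unlikely event, $\|B\|\le2\sqrt n$. Apply Lemma 1 with replica $2$ as the truth, and then with replica $3$. For every cluster $h$ it gives, w.o.p. and in operator norm,
$$A_h^{2\top}B=\mathbf 1\{h=j\}B^\top B,\qquad B^\top B=\nu RI+o(n),\qquad A_h^{3\top}B=o(n).$$
For a $d\times d$ matrix $N$ depending smoothly on replicas $1$ and $2$, Gaussian integration by parts in $A_i^1$ gives
$$\mathbb Ef\langle Q,N\rangle=\mathbb Ef\Big[\operatorname{div}_{A_i^1}(BN^\top)+\theta\sum_h\big\langle (M^{12}_{ih}A_h^{2\top}-M^{13}_{ih}A_h^{3\top})B,N\big\rangle\Big].$$
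The divergence is $0$ for $N=M$ and $d\|B\|_F^2$ for $N=Q$. By Cauchy–Schwarz and $m\asymp n$,
$$\mathbb Ef\langle M,Q\rangle=\theta\nu\,\mathbb EfR\|M\|_F^2+o(\Gamma),\tag{6}$$
$$\mathbb E\|Q\|_F^2=\nu\,\mathbb ER\big(d^2+\theta\langle M,Q\rangle\big)+o(n\Gamma).\tag{7}$$

*Rotating the subspace.* Let $\Pi$ and $\Pi'$ project onto the ranges of $U_i^1$ and $U_j^2$, and put $\Lambda=\Pi'\Pi-\Pi\Pi'$. Let $\partial_{rs}$ be the derivative along the rotation of $U_i^1$ generated by $J_{rs}=e_re_s^\top-e_se_r^\top$. The identities
$$\sum_{r<s}J_{rs}^2=-(m-1)I,\qquad\sum_{r<s}J_{rs}\Pi J_{rs}=\Pi-dI$$
give $\sum_{r<s}\partial_{rs}\Lambda_{rs}=d^2-m\|M\|_F^2$. Also $\Lambda U_i^1=(U_j^2-U_i^1M)M^\top$.

The law of $U_i^1$ is invariant under each of these rotations. Differentiate $\mathbb Ef\Lambda_{rs}$ along the corresponding rotation and sum over $r<s$:
$$m\,\mathbb Ef\|M\|_F^2=\mathbb Ef\Big[d^2+\theta\sum_h\big\langle(Q^{12}_{ih}U_h^{2\top}-Q^{13}_{ih}U_h^{3\top})(U_j^2-U_i^1M),M\big\rangle\Big].$$
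By Lemma 1, $\|M\|$ and $\|U_h^{3\top}U_j^2\|$ are $o(1)$ w.o.p. The same holds for $\|U_h^{2\top}U_j^2\|$ when $h\ne j$, by independence. Therefore
$$m\,\mathbb Ef\|M\|_F^2=\mathbb Ef\big(d^2+\theta\langle M,Q\rangle\big)+o(\Gamma).\tag{8}$$

Combining (6) and (8) gives
$$m\,\mathbb Ef(1-\kappa R)\|M\|_F^2=d^2\,\mathbb Ef+o(\Gamma).\tag{9}$$
Take $f=1/(1-\kappa R)$ and $f=R/(1-\kappa R)$ in (9), and use (6). Both claims follow with error $o(\Gamma)$. Together with (6) and (7), they imply $\Gamma\le Cd^2+o(\Gamma)$. Hence $\Gamma=O(d^2)$. ∎

**Remark.** Both lemmas remain true if one vector $a_k$ has covariance $\omega I$ with $0\le\omega\le2$. In Lemma 1, this changes the conditional variance of $\langle a,a'\rangle$ by $o(n)$ w.o.p. In Lemma 2, it changes the products $B^\top B$ and $A_h^{\ell\top}B$ arising from integration by parts by a rank-one term of norm $o(n)$ w.o.p.

## Appendix B: Proof of Theorem 1

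Let $X_s$ be the data with each $\theta_t$ replaced by $s\theta_t$, where $0\le s\le1$. Put
$$\Xi_s(R)=-\frac12\sum_td_t^2\sum_{i,j}\log(1-s^2\kappa_tR_{ij})=\sum_{p\ge1}s^{2p}\gamma_p\sum_{i,j}R_{ij}^p .$$
For one modality, regard all the others as side information. With $W=\sum_iU_iA_i^\top$, the chain rule gives
$$\mathsf I(\sigma;X(t)\mid\mathcal Y)=\mathsf I(W;X(t)\mid\mathcal Y)-\mathsf I(W;X(t)\mid\sigma).$$
Moreover $\langle W^1,W^2\rangle=\sum_{i,j}\langle M^{12}_{ij},Q^{12}_{ij}\rangle$. Apply (5) and Lemma 2 to both terms. In the second term the labels are known, so $R=I+o(1)$ w.o.p. Summing over $t$ gives, uniformly in $s$ and $\mathcal Y$,
$$\partial_s\mathsf I(\sigma;X_s,\mathcal Y)=\tfrac12\,\mathbb E\big[\partial_s\Xi_s(I)-\partial_s\Xi_s(R)\big]+o(D).\tag{10}$$

Let $Y_s$ be an independent Gaussian affinity model with weights $(1-s^{2p})\gamma_p$. The order-$p$ indicator tensors of two labelings have inner product $\sum_{i,j}\operatorname{tr}(E_i^1E_j^2)^p$. By (5), the contribution of $Y_s$ to $\frac{d}{ds}\mathsf I(\sigma;X_s,Y_s,\mathcal Y)$ is the negative of the main term in (10), up to three errors.

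- The term $p=1$ is absent. It contributes $o(D)$ to (10), since $\sum_{i,j}R_{ij}=P+o(1)$ w.o.p.
- The terms $p>\log n$ are absent. They contribute $o(D)$, since $\kappa_t\le1-\delta$.
- The overlaps are not capped. When they are at most $1+\varepsilon$, this costs $O(\varepsilon D)$. The exceptional event costs at most $e^{-cn}n^{O(1)}$.

The total derivative is therefore $o(D)$. Integrating over $s\in[0,1]$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Write $q=\langle\sigma^1,\sigma^2\rangle/n$. For a power series $\chi(q)=\sum_{p\ge1}\chi_pq^p$ with nonnegative coefficients, let $Y_\chi$ record the tensors $\sqrt{\chi_pn^{1-p}}\,\sigma^{\otimes p}$ in standard Gaussian noise. Put $F(\chi)=n\chi(1)/2-\mathsf I(\sigma;Y_\chi)$. Equivalently,
$$F(\chi)=\mathbb E\log 2^{-n}\sum_{\tau\in\{\pm1\}^n}\exp\Big(\mathcal H(\tau)+n\chi\big(\langle\tau,\sigma\rangle/n\big)-\frac n2\chi(1)\Big),\tag{11}$$
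where $\mathcal H$ is centered Gaussian with covariance $n\chi(\langle\tau,\tau'\rangle/n)$. Along a path $\chi_s$, (5) gives $\partial_sF=\frac n2\mathbb E\,\partial_s\chi_s(q)$.

*Reduction.* Write $\xi=\xi_n$. Let $\xi^{(s)}$ be the same function with each $\kappa_t$ replaced by $s^2\kappa_t$. W.o.p., $R_{ij}=(1+ijq)/2+o(1)$ for $i,j\in\{\pm1\}$. At $R_{ij}=(1+ijq)/2$, the function $\Xi_s$ equals $n\xi^{(s)}(q)$ plus a term independent of $q$. So (10) becomes
$$\partial_s\mathsf I(\sigma;X_s,\mathcal Y)=\frac n2\,\mathbb E\big[\partial_s\xi^{(s)}(1)-\partial_s\xi^{(s)}(q)\big]+o(n).\tag{12}$$
The series $\xi-\xi^{(s)}$ has nonnegative coefficients. Interpolating with $Y_{\xi-\xi^{(s)}}$ as in Appendix B gives
$$\mathsf I(\sigma;X,\mathcal Y)=\mathsf I(\sigma;Y_\xi,\mathcal Y)+o(n).\tag{13}$$

*Evaluation.* We follow [15]. Fix $q_0\in[0,1]$ and $r=\xi'(q_0)$, and take $\chi_s(q)=s\xi(q)+(1-s)rq$. Then $F(\chi_0)=n\psi(r)$. By convexity, $e(q)=\xi(q)-rq$ is minimized on $[-1,1]$ at $q_0$. Hence $F(\xi)\ge n\psi(r)+\frac n2e(q_0)$, and so $F(\xi)\ge n\Phi(\xi)$.

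For the reverse inequality, restrict the sum in (11) to $\langle\tau,\sigma\rangle=nq_0$. Since $\xi$ is even, it suffices to treat $q_0\ge0$. By Gaussian integration by parts, the restricted quantity has derivative
$$ne(q_0)-\frac n2\,\mathbb E\,e(\tilde q)\le\frac n2e(q_0),$$
where $\tilde q$ is the overlap of two samples from the restricted Gibbs measure. At $s=0$ the restricted quantity is at most $n\psi(r)$. At $s=1$ it is therefore at most $n\Phi(\xi)$.

There are $n+1$ restrictions. Each restricted logarithm is $O(\sqrt n)$-Lipschitz in the noise, and its law does not depend on $\sigma$. Gaussian concentration gives
$$F(\xi)=n\Phi(\xi)+O(\sqrt{n\log n}).$$
With (13), this proves the formula. It also shows that $\Phi$ is nondecreasing in each even coefficient, because $F$ is.

*Possibility.* We have $\mathbb Eq^2=n^{-2}\mathbb E\|\mathbb E[\sigma\sigma^\top\mid\text{data}]\|_F^2$, which cannot decrease when information is added. The data $X_s$ can be simulated from $X$ by scaling and adding noise. Also $0\le\partial_s\xi^{(s)}(q)\le Cq^2$. Integrating (12) with no side information therefore gives
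$$\Phi(\xi)\le C\,\mathbb Eq^2+o(1),$$
with replicas drawn given $X$. A posterior sample thus achieves weak recovery when $\liminf\Phi(\xi)>0$.

*Impossibility.* Since $D\asymp n$, there is a fixed $\eta>0$ such that $\xi+\eta q^2\le(1+\varepsilon)\xi$ coefficient by coefficient. Hence $\Phi(\xi)$ and $\Phi(\xi+\eta q^2)$ tend to zero. By (13) and the evaluation above,
$$\mathsf I(\sigma;X,Y_{\eta q^2})-\mathsf I(\sigma;X)=\eta n/2+o(n).$$
By (5) and monotonicity, the left side is at most $\frac{\eta n}2(1-\mathbb Eq^2)$. So $\mathbb Eq^2\to0$. Cauchy–Schwarz gives $\mathbb E\langle\hat\sigma,\sigma\rangle^2/n^2\le(\mathbb Eq^2)^{1/2}$ for every estimator. ∎

To obtain (4), note that $\psi'(r)=\frac12\mathbb E\tanh(r+\sqrt rg)\le r/2$, so $\psi(r)\le r^2/4$. The lower bound follows from $\xi'(q)\le2\alpha\beta^2q/(1-\beta^2)$ and $q\xi'(q)-\xi(q)\ge\alpha\beta^2q^2$. The first upper bound follows by letting $q\to0$ and using $\psi(r)\sim r^2/4$. The second follows by taking $q=1$ and using $\psi(r)\ge r/2-\log2$.

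## Appendix D: Proof of Theorem 3(a)

Put $h_t=\kappa_t/(1-\kappa_t)$. Then $V=\sum_tm_tw_t^2h_t\asymp D/n$.

**Lemma 3.** *Let $\eta_n\to0$. Consider all families of disjoint sets $C_1,\dots,C_P$ in which $C_i$ differs from cluster $i$ in at most $\eta_nn$ objects. Simultaneously for all these families and all $t$, w.o.p.,*
$$\|H_i\|\le C,\qquad U_j^\top H_iU_j=h\,\mathbf 1\{i=j\}I+o(1),\qquad\frac{\operatorname{tr}(H_iH_j)}m=h\,\mathbf 1\{i=j\}+o(1).$$

*Proof.* There are $e^{o(n)}$ families, so condition on $\sigma$ and fix one. For each $k\in C_i$, replace $U_{\sigma_k}$ by $U_i$ in (1). This changes $X_{C_i}$ by $o(\sqrt n)$ in operator norm w.o.p. By the resolvent identity, it suffices to treat these pure samples and to show that their $G_i$ are bounded.

Put $\rho=\nu/m$. The Marchenko–Pastur transform $\mathsf g(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$ satisfies
$$z=\frac1{\mathsf g}+\frac{\rho}{1-\mathsf g},\qquad 0<\mathsf g<\frac1{1+\sqrt\rho},$$
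for $z$ beyond the edge $(1+\sqrt\rho)^2$. The point $\zeta$ exceeds this edge by $(1-\sqrt\kappa)^2/\theta\ge c$. Since $\kappa<1$, substitution and differentiation give
$$\mathsf g(\zeta)=\frac\theta{1+\theta},\qquad-\frac{\mathsf g'(\zeta)}{\mathsf g(\zeta)^2}=\frac1{1-\kappa}=1+h.\tag{14}$$

In a basis beginning with $U_i$, a pure sample has row blocks $\sqrt{1+\theta}\,Z_1$ and $Z_2$. Here $Z_1,Z_2$ are independent standard Gaussian matrices with $d$ and $m-d$ rows. The lower diagonal block of $\zeta I-X_{C_i}X_{C_i}^\top/m$ is at least $cI$. Its Schur complement is
$$\zeta I-\frac{(1+\theta)\zeta}mZ_1\Big(\zeta I-\frac{Z_2^\top Z_2}m\Big)^{-1}Z_1^\top .$$
Since $d=o(n)$, concentration in $Z_1$ shows that w.o.p. this equals
$$\big[\zeta-(1+\theta)(\zeta\mathsf g(\zeta)+\rho-1)\big]I+o(1)=\frac{(1+\theta)(1-\kappa)}\theta I+o(1).$$
So $G_i$ is positive definite and bounded, and $U_i^\top G_iU_i=(1+h)I+o(1)$.

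A perturbation of rank $o(n)$ does not alter the limiting spectral distribution. By (14), $\operatorname{tr}G_i/m=1+o(1)$ and $\operatorname{tr}G_i^2/m=1+h+o(1)$. This proves the claims for $i=j$.

For $i\ne j$, the matrix $H_i$ is traceless, bounded, orthogonally invariant, and independent of $(U_j,H_j)$. Concentration on the orthogonal group gives the remaining claims. ∎

*Initialization.* Let $Z^*_{kl}=\mathbf 1\{\sigma_k=\sigma_l\}$. For $k\ne l$,
$$\mathbb E[K_{kl}\mid U,\sigma]=\sum_t\frac{d_t\theta_t^2}{m_t^2}\Big(\|U_{\sigma_k}(t)^\top U_{\sigma_l}(t)\|_F^2-\frac{d_t^2}{m_t}\Big)=bZ^*_{kl}+o(b)$$
w.o.p., and $b\asymp D/n^2$.

Fix sign vectors $v,v'$. The function $m^{-2}\sum_{k\ne l}v_kv'_l\langle x_k,x_l\rangle^2$ has gradient norm at most $4\|X\|\,\|X^\top X\|_F/m^2$. This is $O(1)$ on the convex set $\|X\|\le C\sqrt n$. Composing with the projection onto that set gives an $O(1)$-Lipschitz function. It differs from the original only on an exponentially unlikely event, and their means differ by an exponentially small amount.

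Apply Gaussian concentration given $(U,\sigma)$, and take a union bound over the $4^n$ pairs. Since $D/n\to\infty$, w.o.p.
$$\max_{v,v'}|v^\top(K-bZ^*)v'|\le C\sqrt{nD}+o(D)=o(D).$$
Grothendieck's inequality bounds $|\langle K-bZ^*,Z\rangle|$ by twice this maximum, for every positive semidefinite $Z$ with unit diagonal. Every feasible $Z$ has entries in $[0,1]$, so
$$\big\langle bZ^*-\tfrac b2\mathbf 1\mathbf 1^\top,\,Z^*-Z\big\rangle=\frac b2\sum_{k,l}|Z_{kl}-Z^*_{kl}| .$$
The solution in step 1 is therefore within $o(n^2)$ of $Z^*$ in entrywise $\ell_1$ norm.

Taking the most accurate row of each true cluster as a center gives cost $o(n^2)$ in step 2. For the chosen centers, all but $o(n)$ rows of $Z^*$ thus lie within $o(n)$ of their assigned center. Rows of $Z^*$ from different clusters are $2\nu+o(n)$ apart, so step 2 makes $o(n)$ errors.

By a union bound over the deleted object, there is $\eta_n\to0$ such that all $n$ runs make at most $\eta_nn$ errors, with probability tending to one. Their numberings then agree.

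*Refinement.* Condition on $U$, $\sigma$ and all objects other than $k$, and suppose that the estimates of Lemma 3 hold for run $k$. Let $i=\sigma_k$ and $j\ne i$. The score of $i$ minus the score of $j$ has the form $g^\top Bg$, where $g$ is standard Gaussian and
$$B=\bigoplus_t w_t\,\Sigma_t^{1/2}\big(H_i(t)-H_j(t)\big)\Sigma_t^{1/2},\qquad\Sigma_t=I+\theta_tU_i(t)U_i(t)^\top .$$
By Lemma 3 and $d_t=o(m_t)$,
$$\operatorname{tr}B=(1+o(1))V,\qquad\|B\|_F^2=(2+o(1))V,\qquad\|B\|=o(1).$$
Hence
$$\mathbb P(g^\top Bg\le0)\le\mathbb Ee^{-g^\top Bg/4}=\det(I+B/2)^{-1/2}=e^{-(1+o(1))V/8}.$$
A union bound over $k$ and $j$ proves exact recovery. Every step takes polynomial time for fixed $P$. ∎

## Appendix E: Proof of Theorem 3(b)

Here $D=O(n\log n)$. Let $n_0=\lfloor n/\log n\rfloor$, and reveal the labels of the objects $l>n_0$. Form $H_i(t)$ by (3) from these labeled objects. Replace it by zero if its norm exceeds the constant in Lemma 3. For $k\le n_0$, let $\mathcal D_k$ consist of the data and labels of all objects other than $k$.

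The next lemma shows that a new observation is nearly Gaussian given $\mathcal D_k$, even after half of its noise is removed.

**Lemma 4.** *Fix a modality and a cluster $i$. Let $y_s=\sqrt s\,U_ia+z$, with fresh standard Gaussian $a,z$. Then*
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(y_{2\theta}\mid\mathcal D_k)\,\Big\|\,N\big(0,I+2w(I+H_i)\big)\Big)=o(d^2/m).$$

*Proof.* Let $\mathcal K(s)$ be the expected divergence of $\mathrm{law}(y_s\mid\mathcal D_k)$ from $N(0,I)$. Write $y=y_s$ and $\Pi=U_iU_i^\top$. Draw replicas given $(\mathcal D_k,y)$, and let $\bar\Pi$ be the posterior mean of $\Pi$.

For $s\le2\theta$, Lemmas 1 and 2 and the remark after them give $\|\Pi^1\Pi^2\|=o(1)$ w.o.p., and
$$\mu:=\mathbb E\operatorname{tr}(\Pi^1\Pi^2)=(1+h+o(1))\,d^2/m .$$
Since $\mathbb E[a\mid U_i,y]=\frac{\sqrt s}{1+s}U_i^\top y$, identity (5) gives
$$\mathcal K'(s)=\frac s{2(1+s)^2}\,\mathbb E\,y^\top\Pi^1\Pi^2y .$$

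Treat replica $1$ as the truth. Then $y$ has covariance $I+s\Pi^1$, and its likelihood is proportional to $\exp(\frac s{2(1+s)}y^\top\Pi y)$. Put $\lambda=\mathbb E\|\Pi^2\Pi^1y\|^2$. Gaussian integration by parts in $y$ gives
$$\mathbb E\,y^\top\Pi^1\Pi^2y=(1+s)\mu+s\lambda-s\,\mathbb E\,y^\top\bar\Pi\bar\Pi\bar\Pi y\le(1+s)\mu+s\lambda,$$
$$\lambda=(1+s)\mu+s\,\mathbb E\,y^\top\Pi^1\Pi^2\Pi^1(\Pi^2-\Pi^3)y .$$
For $\ell=2,3$,
$$|y^\top\Pi^1\Pi^2\Pi^1\Pi^\ell y|\le\|\Pi^2\Pi^1\|\,\|\Pi^2\Pi^1y\|\,\|\Pi^1\Pi^\ell y\| .$$
The last expectation is thus $o(\lambda+\mu)$, and $\lambda=(1+s+o(1))\mu$. Hence $\mathcal K'(s)\le(s/2+o(1))\mu$, and
$$\mathcal K(2\theta)\le(1+h+o(1))\,mw^2 .$$

Now put $F=2w(I+H_i)$, which has norm $o(1)$. The expected log density ratio of $N(0,I+F)$ to $N(0,I)$, evaluated at $y_{2\theta}$, is
$$\mathbb E\big[\theta\operatorname{tr}(F\Pi)-\tfrac14\|F\|_F^2\big]+O(mw^3+dw^2).$$
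By Lemma 3 this equals $(1+h+o(1))mw^2$. The divergence in the statement is $\mathcal K(2\theta)$ minus this quantity, which proves the lemma. ∎

Stack the modalities into one vector, and put
$$\Delta_0=\bigoplus_tw_tI,\qquad\Delta_i=\bigoplus_tw_tH_i(t),\qquad\Delta=\tfrac12(\Delta_2-\Delta_1).$$
Then $\|\Delta\|=o(1)$, and $\|\Delta\|_F^2=V/2+o(\log n)$ w.o.p.

Define two modified laws, each changing only object $k\le n_0$:

- Under $\mathbb Q_{k,1}$, its label is $1$ and its noise is $N(0,I+\Delta)$.
- Under $\mathbb Q_{k,2}$, its label is $2$ and its noise is $N(0,I-\Delta)$.

Let $r_{k,i}$ be the density of the modified noise relative to $N(0,I)$, evaluated at $z_k$. Thus $d\mathbb Q_{k,i}/d\mathbb P=P\,\mathbf 1\{\sigma_k=i\}\,r_{k,i}$.

For fixed $u>0$, a Gaussian integral gives
$$\mathbb E_{\mathbb Q_{k,i}}[r_{k,i}^u\mid\Delta]=\exp\big((1+o(1))\,u(1+u)\|\Delta\|_F^2/4\big).$$
Put $\eta=\varepsilon/16$. Since $V/8\le(1-2\eta)\log n$, a small $u$ gives
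$$\mathbb Q_{k,i}(r_{k,i}>n^{1-\eta})\le n^{-c}.\tag{15}$$

Suppose that some estimator recovers the partition with probability at least $p_0>0$ along a subsequence. We may take it to be deterministic. The revealed labels fix the permutation, so $\mathbb P(\hat\sigma=\sigma)\ge p_0-o(1)$. Define
$$\mathcal E_k=\{\hat\sigma_k=2\text{ and }\hat\sigma_l=\sigma_l\text{ for all }l\ne k\}.$$
This event is determined by $(\mathcal D_k,x_k)$.

*Step 1: the estimator often succeeds under $\mathbb Q_{k,2}$.* Given the labeled objects, the variables
$$P\,\mathbf 1\{\sigma_k=2\}\,r_{k,2}\,\mathbf 1\{r_{k,2}\le n^{1-\eta}\},\qquad k\le n_0,$$
are independent. Their conditional means tend to one in $L^1$, by (15). Their conditional variances are at most $Pn^{1-\eta}=o(n_0)$. Their average therefore tends to one in $L^1$. Multiplying it by $\mathbf 1\{\hat\sigma=\sigma\}$ and taking expectations gives
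$$\frac1{n_0}\sum_{k\le n_0}\mathbb Q_{k,2}(\mathcal E_k)\ge p_0-o(1).$$
So at least $p_0n_0/3$ indices satisfy $\mathbb Q_{k,2}(\mathcal E_k)\ge p_0/2$. Fix one of them.

*Step 2: transfer to $\mathbb Q_{k,1}$.* Split the modified noise into independent parts with covariances $I/2$, $I/4\pm\Delta$ and $I/4$. Under $\mathbb Q_{k,i}$ we can then write $x_k=y^{(i)}+g/2$, where $g$ is standard Gaussian and $g/2$ is the last part.

Talagrand's inequality [21] states that, for every law $\pi$,
$$W_2^2(\pi,N(0,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\pi\|N(0,\Sigma)).$$
The modalities are independent given $\mathcal D_k$ and the label of $k$, so the divergences in Lemma 4 add to $o(D/n)=o(\log n)$. The signal plus the first noise part is therefore within expected squared Wasserstein distance $o(\log n)$ of $N(0,I/2+\Delta_0+\Delta_i)$.

After adding the second part, the conditional laws of both $y^{(1)}$ and $y^{(2)}$ are that close to the same law,
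$$N\big(0,\tfrac34I+\Delta_0+\tfrac12(\Delta_1+\Delta_2)\big).$$
They can thus be coupled, given $\mathcal D_k$, with $\mathbb E\|y^{(1)}-y^{(2)}\|^2=o(\log n)$.

Let $f(y)=\mathbb P_g\big((\mathcal D_k,y+g/2)\in\mathcal E_k\big)$. With probability at least $p_0/4-o(1)$, we have both $f(y^{(2)})\ge p_0/4$ and $\|y^{(1)}-y^{(2)}\|^2=o(\log n)$. Cauchy–Schwarz for a Gaussian shift gives
$$f(y^{(1)})\ge f(y^{(2)})^2\exp\big(-4\|y^{(1)}-y^{(2)}\|^2\big).$$
Therefore $\mathbb Q_{k,1}(\mathcal E_k)\ge n^{-o(1)}$, uniformly over the chosen indices.

*Step 3: return to $\mathbb P$.* By (15),
$$\mathbb P(\sigma_k=1,\ \mathcal E_k)\ge P^{-1}n^{-1+\eta}\big(n^{-o(1)}-n^{-c}\big)=n^{-1+\eta-o(1)}.$$
On this event the estimator makes exactly one error, at $k$. These events are therefore disjoint. Summing over the at least $p_0n_0/3$ chosen indices gives $1\ge n^{\eta-o(1)}$, a contradiction. ∎
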